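# Linear precoding of symmetric i.i.d. symbols: random rotations can be suboptimal and the optimal rate can be uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest mutual information that linear precoding, over arbitrarily many channel uses, achieves with i.i.d. symbols drawn uniformly from a finite real constellation symmetric about the origin. Fix any real Gaussian channel with $n$ inputs whose matrix is rational, has full column rank, and has a simple largest singular value. For $n\ge2$, there is a constellation for which a precoder acting on one channel use beats large Haar-random rotations with optimized power allocation. For $n\ge3$, no algorithm approximates the optimal rate to a requested accuracy from the constellation. The constellations are specially constructed, and their scale, hence the signal-to-noise ratio, is part of the construction. As a side result, it is undecidable whether tight frames with prescribed inner products approximately exist.

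## I. Introduction

The rate that a linear transmitter extracts from a given signal set is the mutual information between the symbols and the channel output. In this paper a *constellation* is a nonempty finite set $\mathcal S\subset\mathbb Q$ with $\mathcal S=-\mathcal S$. For a channel matrix $\mathbf H$ with $n$ columns, used $N$ times, define

$$
C_N(\mathcal S)=\frac1N\max_{\|\mathbf F\|_F^2\le N} I\big(\boldsymbol S;(\mathbf I_N\otimes\mathbf H)\mathbf F\boldsymbol S+\boldsymbol W\big),\qquad C(\mathcal S)=\sup_N C_N(\mathcal S). \tag{1}
$$

Here $\boldsymbol S$ has $d=nN$ independent entries uniform on $\mathcal S$, the precoder $\mathbf F$ is $d\times d$, and $\boldsymbol W$ is standard Gaussian. We do not normalize $\mathcal S$, so its scale sets the signal-to-noise ratio (SNR). The mutual information depends on $\mathbf F$ only through

$$
\mathbf T=\mathbf F^T(\mathbf I_N\otimes\mathbf H^T\mathbf H)\mathbf F,\qquad\text{or equivalently}\qquad \mathbf P=\mathbf T(\mathbf I+\mathbf T)^{-1}.
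$$

### A. Concavity and precoder design

Motivated by precoder design, Payaró and Palomar [1] extended Costa's entropy power inequality [2] to diagonal matrix parameters. They showed that the Hessian of the output entropy is $-\frac12\mathsf E\{\mathbf\Phi\circ\mathbf\Phi\}$, with $\mathbf\Phi$ the posterior covariance. Power allocation is therefore a concave problem. In [3] they determined the optimal left singular vectors and singular values, and left the right singular vectors open. As evidence of difficulty, they proved that a related minimum-distance problem is NP-hard when the dimension grows.

The best diagonal precoder was found in [4]. Iterative and structured designs of full precoders appear in [5]–[7].

If $\mathbf H^T\mathbf H=\lambda\mathbf I$, rotations cannot help. Let $i(\cdot)$ be the scalar mutual information as a function of the SNR. Revealing all symbols but one gives $I\le\sum_j i(T_{jj})$, and concavity then gives $C=n\,i(\lambda/n)$.

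### B. Random rotations

For unequal gains, a natural choice is to draw the right singular vectors from the Haar measure. The resulting rate is

$$
C^{\rm Haar}(\mathcal S)=\limsup_{N\to\infty}\frac1N\max_{\|\mathbf F\|_F^2\le N}\mathsf E_{\mathbf O}\, I\big(\boldsymbol S;(\mathbf I_N\otimes\mathbf H)\mathbf F\mathbf O\boldsymbol S+\boldsymbol W\big),
$$

where $\mathbf O$ is a uniform orthogonal matrix known to the receiver. The replica method gives a single-letter expression for such ensembles [8], with rigorous results in [9], [10]. Random transforms also underlie the scheme of [11].

A local computation suggests that this choice is optimal for symmetric inputs. Following Abbe and Zheng [12], multiply the Gaussian input density by $1+tg$, where $g$ is even and preserves the mass and the variance. If $g_l$ are the Hermite coefficients of $g$, the leading loss of mutual information is

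$$
\frac{t^2}{2}\sum_{l=4,6,\dots}g_l^2\sum_{i,j}P_{ij}^{\,l}. \tag{2}
$$

Only even powers occur. For a given spectrum, (2) is smallest when $\mathbf P$ has constant diagonal and vanishing off-diagonal entries, which is what a large random rotation produces.

### C. Aim of the paper

We show that this suggestion is false, and that for $n\ge3$ no computable formula gives the optimum for all constellations. Throughout, $\mathbf H$ is a fixed rational matrix and the eigenvalues of $\mathbf H^T\mathbf H$ satisfy

$$
\lambda_1>\lambda_2\ge\dots\ge\lambda_n>0. \tag{3}
$$

Our constellations consist of widely separated, nearly Gaussian clusters. The receiver decodes the cluster index, which then acts as weak side information on the position inside the cluster. This adds two terms to (2), one of which is the Hadamard square found in [1]. Their total can be designed to favor any prescribed finite set of commensurable values of $|P_{ij}|$. Optimal precoders must then approximate tight frames with prescribed inner products.

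Uncomputability is known for channels with memory [13], [14] and for Gaussian networks [15]. Here there is one memoryless link, which can be as small as $\mathbf H=\operatorname{diag}(2,1,1)$. Our source of undecidability is the work of Bowen, Chapman, Lubotzky and Vidick on the Aldous–Lyons conjecture [16], [17], which builds on $\mathsf{MIP}^*=\mathsf{RE}$ [18].

## II. Mathematical preliminaries

We give three lemmas and then the four propositions on which the theorems rest. Logarithms are natural and $\gamma$ is the standard Gaussian measure. The coefficient of a function $g$ on the orthonormal Hermite polynomial $\mathsf H_l$ is $g_l$, and we put $\langle g,g'\rangle_r=\sum_l g_lg'_lr^l$.

To *compute* a real number or a function means to approximate it to any requested accuracy. The constants in our analytic estimates have explicit bounds. Each choice of a large or small parameter is governed by such a bound or by a strict inequality between computable quantities, so it can be made by search.

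**Lemma 1.** Call a smooth function *tame* if its gradient has norm at most $K\sqrt d$ and its Hessian has operator norm at most $K$. Let $R$ be tame, and let $\mathsf E_t$ denote expectation under $\gamma_t\propto e^{tR}\gamma$, $t\ge0$. Then:

1. $|\mathsf E_t\phi-\mathsf E_0\phi|\le tK\sqrt d\,\operatorname{Lip}(\phi)$ for smooth Lipschitz $\phi$, scalar or vector valued.
2. $|\mathsf E_t\phi-\mathsf E_0\phi-t\operatorname{Cov}_0(\phi,R)|\le2K^3t^2d$ for tame $\phi$.
3. $|D(\gamma_t\|\gamma)-\frac{t^2}2\operatorname{Var}_0R|\le3K^3t^3d$.

*Proof.* We use the solution of Stein's equation [19],
$$
V(z)=\int_0^1\mathsf E\,\nabla\phi\big(uz+\sqrt{1-u^2}\,\boldsymbol Z\big)\,du,\qquad \boldsymbol Z\sim\gamma,
$$
which satisfies $z\cdot V-\operatorname{div}V=\phi-\mathsf E_0\phi$. Integration by parts gives $\mathsf E_t\phi-\mathsf E_0\phi=t\,\mathsf E_t\{V\cdot\nabla R\}$. Since $|V|\le\operatorname{Lip}(\phi)$, the first claim follows, and the vector case follows by duality.

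For tame $\phi$, the function $V\cdot\nabla R$ is $2K^2\sqrt d$-Lipschitz and has $\gamma$-mean $\operatorname{Cov}_0(\phi,R)$. Applying the first claim to it gives the second. The third follows from the second and
$$
D(\gamma_t\|\gamma)=t(\mathsf E_tR-\mathsf E_0R)-\int_0^t(\mathsf E_uR-\mathsf E_0R)\,du.\qquad\blacksquare
$$

**Lemma 2** (cf. Polyanskiy and Wu [20]). Let $\boldsymbol A,\boldsymbol A'\in\mathbb R^d$ be square integrable and independent of $\boldsymbol W$, with $\mathsf E|\boldsymbol A-\boldsymbol A'|^2=s^2$. Then
$$
|h(\boldsymbol A+\boldsymbol W)-h(\boldsymbol A'+\boldsymbol W)|\le s\sqrt d+s^2/2.
$$

*Proof.* The density $\pi$ of $\boldsymbol Y=\boldsymbol A+\boldsymbol W$ satisfies $\nabla\log\pi(\boldsymbol Y)=-\mathsf E\{\boldsymbol W|\boldsymbol Y\}$ and $\nabla^2\log\pi\ge-\mathbf I$. Hence
$$
h(\boldsymbol A'+\boldsymbol W)\le-\mathsf E\log\pi(\boldsymbol A'+\boldsymbol W)\le h(\boldsymbol Y)+s\sqrt d+s^2/2.
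$$
Now exchange the two vectors. ∎

**Lemma 3** ([16, Ths. 7.3 and 7.4], [17, Th. 1.1]). From a Turing machine one can compute a finitely generated free group, a ball $\mathcal K$ of positive radius about its identity $e$, and a family $\mathcal A$ of subsets of $\mathcal K$, with the following property. Say that a point of a finite action *passes* if its stabilizer meets $\mathcal K$ in a member of $\mathcal A$.

- If the machine halts, all points pass in some finite action.
- Otherwise, the fraction of passing points is bounded away from one over all finite actions.

The cited results are stated for subgroup tests. To obtain this form, take a ball containing all the challenge words, and accept the subsets that pass every challenge of positive probability.

We next describe the side information. An *admissible pair* consists of a function $g$ and a finite family $(f_\kappa)$, all real, smooth and compactly supported, such that:

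- $g$ is even and $\int g\,d\gamma=\int x^2g\,d\gamma=0$;
- the $f_\kappa$ are not all zero, and their indices come in pairs $\kappa\ne\kappa^*$ with $f_{\kappa^*}(x)=f_\kappa(-x)$.

For small $\epsilon>0$, define a symbol $X$ and a label $\xi=(\kappa,\sigma)$ by

$$
X\sim(1+\epsilon^2g)\gamma,\qquad \Pr\{\sigma=\pm1\mid X,\kappa\}=\tfrac12\big(1\pm\epsilon f_\kappa(X)\big), \tag{4}
$$

with $\kappa$ uniform and independent of $X$.

Suppose that $\mathbf 0\le\mathbf P_2=\left[\begin{smallmatrix}x&r\\ r&y\end{smallmatrix}\right]\le\mathbf I$. Let $\boldsymbol M\sim\mathcal N(\mathbf 0,\mathbf P_2)$ and, given $\boldsymbol M$, let $(X_1,X_2)\sim\mathcal N(\boldsymbol M,\mathbf I-\mathbf P_2)$. With independent uniform indices $\kappa,\kappa'$, the *pair potential* is

$$
\begin{aligned}
\Psi(x,y,r)={}&\tfrac12\langle g,g\rangle_r-\tfrac12\,\mathsf E_\kappa\mathsf E\Big\{\big(f_\kappa(X_1)-\mathsf E\{f_\kappa(X_1)|\boldsymbol M\}\big)^2g(X_2)\Big\}\\
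&+\tfrac14\,\mathsf E_{\kappa,\kappa'}\mathsf E\Big\{\operatorname{Cov}\big(f_\kappa(X_1),f_{\kappa'}(X_2)\,|\,\boldsymbol M\big)^2\Big\}.
\end{aligned}\tag{5}
$$

Each term is the mean of a smooth function of at most four conditionally independent copies of $(X_1,X_2)$. Their joint covariance has unit diagonal and is affine in $(x,y,r)$. By Price's theorem [21], the derivatives of $\Psi$ are Gaussian means of products of derivatives of $f_\kappa$ and $g$.

Moreover, $\Psi$ vanishes at $r=0$, and it is even in $r$ by the reflection symmetry. Consequently

$$
r^{-2}\Psi(x,y,r)=\int_0^1(1-u)\,\partial_r^2\Psi(x,y,ur)\,du \tag{6}
$$

is Lipschitz on its domain.

**Proposition 4.** Fix an admissible pair. Let $(X_j,\xi_j)$, $1\le j\le d$, be independent copies of (4), and let $\boldsymbol Y=\mathbf T^{1/2}\boldsymbol X+\boldsymbol W$. As $\epsilon\to0$, uniformly in $d$ and in $\mathbf T\ge\mathbf 0$,

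$$
I(\boldsymbol X;\boldsymbol Y|\boldsymbol\xi)=\tfrac12\log\det(\mathbf I+\mathbf T)-\sum_j\iota(P_{jj})-\epsilon^4\sum_{i\ne j}\Psi(P_{ii},P_{jj},P_{ij})+O(\epsilon^5d). \tag{7}
$$

Here $\iota=\epsilon^2\alpha+\epsilon^4\beta$, where $\alpha(x)=\frac12\mathsf E_\kappa\sum_{l\ge1}f_{\kappa,l}^2x^l$ and $\beta$ is a smooth function on $[0,1]$ determined by the pair.

*Proof.* See Appendix A. ∎

An *alphabet* is a finite set $\mathcal E\subset\mathbb Q\cap[-1,1]$ with $0\in\mathcal E=-\mathcal E$. The next result shows that, unlike (2), the potential (5) can single out any alphabet.

**Proposition 5.** Given an alphabet $\mathcal E$, a computable $q\in(0,\frac12]$ and a computable $\eta>0$, one can compute an admissible pair and constants $c,K$ such that

$$
\Psi(q,q,r)\le(c+\eta)r^2\qquad\text{for } r\in q\mathcal E, \tag{8}
$$

and, on the whole domain of $\Psi$,

$$
\Psi(x,y,r)\ge(c-\eta)r^2+\operatorname{dist}(r,q\mathcal E)^2-Kr^2\big(|x-q|+|y-q|\big). \tag{9}
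$$

*Proof.* We first drop the requirement of compact support and set $x=y=q$.

*Step 1: a product formula.* For $s\in\mathbb C$, let $e_s(x)=e^{sx-s^2/2}$, so that $\langle e_s,e_u\rangle_r=e^{r su}$. Suppose that

$$
\mathsf E_\kappa\{f_\kappa\otimes f_\kappa\}=\sum_{s,u}\mu(s,u)\,e^{-qsu}\,e_s\otimes e_u, \tag{10}
$$

where $\mu$ is real, symmetric and finitely supported. Assume also that $\mu$ is invariant under negating both arguments and under conjugating both. Then
$$
v=\sum_{s,u}\mu(s,u)(e_{s+u}-e_s-e_u+1)
$$
is real, even and centered.

Write $\hat e_{s,i}=\mathsf E\{e_s(X_i)|\boldsymbol M\}=e^{sM_i-qs^2/2}$. Since $X_1$ and $X_2$ are independent and $\operatorname{Cov}(M_1,X_2)=r$, the Gaussian moment generating function gives
$$
\mathsf E\big\{(e_s(X_1)-\hat e_{s,1})(e_u(X_1)-\hat e_{u,1})(e_w(X_2)-1)\big\}=e^{qsu}(e^{rsw}-1)(e^{ruw}-1).
$$
The functions $e_w-1$ span a dense subspace of the centered functions in $L^2(\gamma)$. Hence the second term of (5) is $-\frac12\langle v,g\rangle_r$.

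Next,
$$
\operatorname{Cov}\big(e_s(X_1),e_{s'}(X_2)|\boldsymbol M\big)=\hat e_{s,1}\hat e_{s',2}(e^{-rss'}-1).
$$
Put $a_1=e^{rss'}$, $a_2=e^{ruu'}$, $a_3=e^{rsu'}$ and $a_4=e^{rus'}$. After symmetrizing in $(s',u')$, the third term of (5) becomes
$$
\tfrac18\sum\mu(s,u)\mu(s',u')\big[(a_1-1)(a_2-1)a_3a_4+(a_3-1)(a_4-1)a_1a_2\big].
$$
On the other hand,
$$
\langle v,v\rangle_r=\sum\mu(s,u)\mu(s',u')\big[a_1a_2a_3a_4-(a_1+a_2)(a_3+a_4)+a_1+a_2+a_3+a_4-1\big].
$$
The first bracket minus the second is $\prod_{i=1}^4(a_i-1)$. Completing the square therefore gives

$$
\Psi(q,q,r)=\tfrac12\big\langle g-\tfrac v2,\,g-\tfrac v2\big\rangle_r+\tfrac18Q_r(\mu,\mu), \tag{11}
$$

where
$$
Q_r(\mu,\mu')=\sum\mu(s,u)\mu'(s',u')\prod_{i=1}^4(a_i-1).
$$

*Step 2: a choice of $\mu$ with negative values of $Q_r$.* Let $m_0$ be a common denominator of $\mathcal E$, and set
$$
r_0=q/m_0,\qquad z=(1+\mathrm i)\sqrt{\pi/r_0},\qquad\theta=2\pi r/r_0.
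$$
Then $rz^2=\mathrm i\theta$, $r\bar z^2=-\mathrm i\theta$ and $rz\bar z=\theta$.

For an integer $L\ge5$, let $J=\{\pm1,\pm2,\pm(L-1),\pm(L-2)\}$. Define two weights:

- $\mu_0$ equals $1$ at $(jz,j\bar z)$ and at $(j\bar z,jz)$, for $j\in J$.
- $\mu_1$ equals $(-1)^{j-1}$ at $\pm(jz,(L-j)z)$, for $j=1,2$, and at all pairs obtained from these by transposition and conjugation.

Take $\mu=A\mu_0+\mu_1$. In the basis $\{\operatorname{Re}e_{jz},\operatorname{Im}e_{jz}\}_{j\in J}$, the right side of (10) is a real symmetric matrix, and the contribution of $\mu_0$ is positive definite. So the whole matrix is positive definite for large $A$. Factor it, adjoin the reflected functions, and rescale. This gives a real family $(f_\kappa)$ satisfying (10).

We have
$$
Q_r(\mu_0,\mu_0)=4\sum_{j,j'\in J}|e^{\mathrm i\theta jj'}-1|^2(e^{\theta jj'}-1)^2.
$$
This is nonnegative and vanishes exactly on $r_0\mathbb Z$, to order four at $0$ and to order two elsewhere. Every term of $Q_r(\mu_0,\mu_1)$ contains two factors $e^{\mathrm ik\theta}-1$ with integer $k$, so it vanishes to at least the same orders. Consequently
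$$
\omega_A(r)=\tfrac18\big[A^2Q_r(\mu_0,\mu_0)+2AQ_r(\mu_0,\mu_1)\big]
$$
is zero on $r_0\mathbb Z$. For large $A$, it is at least $\frac{A^2}{16}Q_r(\mu_0,\mu_0)$ on $[-q,q]$.

Now let $r=kr_0$, $1\le k\le m_0$. In $Q_r(\mu_1,\mu_1)$, only terms that pair multiples of $z$ with multiples of $\bar z$ survive. If the two pairs have opposite signs, the product is bounded by one. If they have equal signs, it is $e^{\theta L^2}(1-e^{-\theta jj'}+o(1))$ as $L\to\infty$, with $j,j'\in\{1,2\}$. Summing,

$$
Q_{kr_0}(\mu_1,\mu_1)=-16\,e^{\theta L^2}\big(e^{-\theta}-2e^{-2\theta}+e^{-4\theta}+o(1)\big),\qquad\theta=2\pi k. \tag{12}
$$

The parenthesis has a positive limit.

*Step 3: interpolation.* Let $\rho(r)=\operatorname{dist}(r,q\mathcal E)^2-r^2$, which is zero near the origin. For $1\le m\le m_0$, choose an even integer $l_m$ with $|l_m-2\pi mL^2|<2$. We seek $\nu_m>0$ such that
$$
\psi(r)=\tfrac18Q_r(\mu_1,\mu_1)+\sum_m\nu_mr^{l_m}
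$$
equals $\rho(r)$ at $r=kr_0$ for $1\le k\le m_0$.

Divide the $k$th equation by $e^{2\pi kL^2}$, and rescale the unknowns to make the diagonal of the system one. The $(k,m)$ entry is then
$$
(k/m)^{l_m}e^{-2\pi(k-m)L^2}=O(1)\,e^{-2\pi L^2[k-m-m\log(k/m)]}.
$$
So the matrix tends to $\mathbf I$. By (12), the right side tends to a vector with positive entries. The solution is thus positive for large $L$, and we fix such an $L$.

Take
$$
g=\tfrac12(v-v_2\mathsf H_2)+\sum_m\sqrt{2\nu_m}\,\mathsf H_{l_m},\qquad c=v_2^2/8-1.
$$
Then $g$ is even and orthogonal to $1$ and $x^2$, and (11) reads
$$
\Psi(q,q,r)=(c+1)r^2+\psi(r)+\omega_A(r).
$$
Since $\psi$ is even and $O(r^4)$, the function $(\psi-\rho)/r^2$ is continuous and vanishes on $r_0\mathbb Z\cap[-q,q]$. For large $A$, it follows that $(\psi+\omega_A-\rho)/r^2>-\eta/2$ on $[-q,q]$. This proves (8), and (9) for $x=y=q$, both with $\eta/2$ in place of $\eta$.

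*Step 4: truncation.* Multiply all the functions by a wide even smooth cutoff. Restore the two moment conditions on $g$ by subtracting small multiples of two fixed even bump functions. As the cutoff widens, the functions and their first two derivatives converge in every $L^p(\gamma)$, $p<\infty$. By (6) and Hölder's inequality, $\Psi/r^2$ converges uniformly, so we may assume that it changes by less than $\eta/2$.

Finally, $(\Psi-\rho)/r^2$ is Lipschitz. Because $|r|\le\max(x,y)$, every point of the domain lies within $2(|x-q|+|y-q|)$ of a point $(q,q,r')$ with $|r'|\le q$. This extends (9) to all $x,y$. ∎

A *frame matrix* of order $d=nN$ is a matrix $\mathbf G=n\mathbf\Pi$, where $\mathbf\Pi$ is an orthogonal projection of rank $N$. It is the Gram matrix of a tight frame of redundancy $n$. Its *defect* with respect to an alphabet is
$$
\operatorname{def}_{\mathcal E}(\mathbf G)=\frac1d\Big[\sum_i(G_{ii}-1)^2+\sum_{i\ne j}\operatorname{dist}(G_{ij},\mathcal E)^2\Big].
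$$

**Proposition 6.** Fix $n\ge3$. From a Turing machine one can compute an alphabet with the following property. If the machine halts, some frame matrix has defect zero. Otherwise, the defect is bounded away from zero over frame matrices of all orders.

*Proof.* See Appendix B. ∎

The last proposition connects frames with precoders.

**Proposition 7.** Assume (3) and $n\ge2$. Given an alphabet $\mathcal E$ and a rational $\delta>0$, one can compute a constellation $\mathcal S$ and numbers $b<b'$ such that, for every $N$:

1. If a frame matrix of order $nN$ has defect zero, then $C_N(\mathcal S)\ge b'$.
2. If a feasible precoder has rate at least $b$, and $\mathbf\Pi$ projects onto eigenvectors of $\mathbf T$ for its $N$ largest eigenvalues, then $\operatorname{def}_{\mathcal E}(n\mathbf\Pi)\le\delta$.

*Proof.* A rational factor can be moved from $\mathbf H$ to the constellation. After scaling $\mathbf H$ down, we may therefore assume that
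$$
\lambda_2<p:=\frac{\lambda_1}{1+\lambda_1}.
$$
Put $q=p/n$ and $\eta=q^2\delta/14$, and take the pair given by Proposition 5. Below, $c_1$ denotes positive constants independent of $\epsilon$, $N$ and $\mathbf F$.

*Step 1: an upper bound with side information.* For a feasible precoder, define $\Delta\ge0$ and $\Sigma$ by
$$
\Delta^2d=\|\mathbf P-p\mathbf\Pi\|_F^2+\sum_j(P_{jj}-q)^2,\qquad \Sigma=\sum_{i\ne j}\operatorname{dist}(P_{ij},q\mathcal E)^2.
$$

The series $\alpha$ has nonnegative coefficients. It is not affine, since a nonzero compactly supported function is not affine. Hence, for small $\epsilon$, the slope $u=\iota'(q)$ is positive and $O(\epsilon^2)$, and

$$
\iota(x)\ge\iota(q)+u(x-q)+c_1\epsilon^2(x-q)^2,\qquad0\le x\le1. \tag{13}
$$

By the trace rearrangement inequality, the decreasingly ordered eigenvalues $t_k$ of $\mathbf T$ satisfy

$$
\sum_{k\le N}\frac{t_k}{\lambda_1}+\sum_{k>N}\frac{t_k}{\lambda_2}\le\|\mathbf F\|_F^2\le N. \tag{14}
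$$

Let $\phi(t)=\frac12\log(1+t)-ut/(1+t)$. For $u\le1/8$ we have $\phi''(t)\le-\frac14(1+t)^{-2}$, and so
$$
\phi(t)\le\phi(\lambda_1)+\phi'(\lambda_1)(t-\lambda_1)-c_1\Big(\frac t{1+t}-p\Big)^2.
$$
Use this bound for $k\le N$, and use $\phi(t)\le t/2$ for $k>N$. As $\epsilon\to0$, the number $\phi'(\lambda_1)\lambda_1/\lambda_2$ tends to $p/(2\lambda_2)>1/2$. Thus (14) gives
$$
\sum_k\phi(t_k)\le N\phi(\lambda_1)-c_1\|\mathbf P-p\mathbf\Pi\|_F^2.
$$
Combining this with (13) and $dq=Np$, we obtain
$$
\tfrac12\log\det(\mathbf I+\mathbf T)-\sum_j\iota(P_{jj})\le\tfrac N2\log(1+\lambda_1)-d\,\iota(q)-c_1\epsilon^2\Delta^2d.
$$

The rows of $\mathbf P$ have norm at most one, and $\sum_{i\ne j}P_{ij}^2=(n-1)q^2d+O(\Delta d)$. So (9) gives
$$
\sum_{i\ne j}\Psi(P_{ii},P_{jj},P_{ij})\ge c(n-1)q^2d-\eta d+\Sigma-O(\Delta d).
$$
Set
$$
a=\tfrac12\log(1+\lambda_1)-n\,\iota(q)-\epsilon^4cn(n-1)q^2.
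$$
Insert the last two bounds in (7), and use $O(\epsilon^4\Delta)\le\frac{c_1}2\epsilon^2\Delta^2+O(\epsilon^6)$. For sufficiently small $\epsilon$,

$$
I(\boldsymbol X;\boldsymbol Y|\boldsymbol\xi)\le Na+\epsilon^4(2\eta d-\Sigma-\Delta^2d). \tag{15}
$$

*Step 2: a lower bound with side information.* If $n\mathbf\Pi$ has defect zero and $\mathbf T=\lambda_1\mathbf\Pi$, then $\mathbf P$ has diagonal $q$ and off-diagonal entries in $q\mathcal E$. By (7) and (8), for small $\epsilon$,

$$
I(\boldsymbol X;\boldsymbol Y|\boldsymbol\xi)\ge Na-2\eta\epsilon^4d. \tag{16}
$$

Fix a rational $\epsilon$ for which both (15) and (16) hold.

*Step 3: putting the labels into the symbols.* Choose an injection $\ell$ from the labels to $\mathbb Z$ with $\ell(\kappa^*,\sigma)=-\ell(\kappa,\sigma)$. For an integer $\Lambda$, the symbol $\tilde X=X+\Lambda\ell(\xi)$ has a symmetric law. Its channel output $\tilde{\boldsymbol Y}=\mathbf T^{1/2}\tilde{\boldsymbol X}+\boldsymbol W$ satisfies
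$$
I(\tilde{\boldsymbol X};\tilde{\boldsymbol Y})=I(\boldsymbol\xi;\tilde{\boldsymbol Y})+I(\boldsymbol X;\boldsymbol Y|\boldsymbol\xi).
$$
The first term is always at most $dH(\xi)$.

For the lower bound, replace $\lambda_1\mathbf\Pi$ by
$$
\mathbf T=(1-\tau)\lambda_1\mathbf\Pi+\tau'(\mathbf I-\mathbf\Pi),\qquad\tau'=\tau\Big/\sum_{k=2}^n\lambda_k^{-1}.
$$
This matrix is realized by a precoder with $\|\mathbf F\|_F^2=N$. Mutual information increases with $\mathbf T$ and is concave along rays [1]. So $I(\boldsymbol X;\boldsymbol Y|\boldsymbol\xi)$ decreases by at most $\tau\frac N2\log(1+\lambda_1)$.

For small $\tau$, the vector $\mathbf T^{-1/2}\tilde{\boldsymbol Y}$ shows each $\tilde X_j$ in noise of variance at most $1/\tau'$. Each label can then be decoded with error probability at most $4(1+1/\tau')/\Lambda^2$. By Fano's inequality, $I(\boldsymbol\xi;\tilde{\boldsymbol Y})/d\to H(\xi)$ as $\Lambda\to\infty$, uniformly in $N$ and $\mathbf\Pi$. Choose $\tau$ and then $\Lambda$ so that the two losses total at most $\eta\epsilon^4d/2$.

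*Step 4: a finite constellation.* By rounding quantiles, couple $\tilde X$ with a variable $S$, uniform on a constellation, so that $\mathsf E(S-\tilde X)^2$ is as small as desired. With independent copies of this coupling, the differences are independent and centered. Therefore
$$
\mathsf E|\mathbf T^{1/2}(\boldsymbol S-\tilde{\boldsymbol X})|^2\le\lambda_1N\,\mathsf E(S-\tilde X)^2.
$$
By Lemma 2, we can make the mutual information change by at most $\eta\epsilon^4d/2$ for every feasible precoder.

Put $b'=a+nH(\xi)-3n\eta\epsilon^4$ and $b=b'-n\eta\epsilon^4$. The first claim follows from (16). If the rate is at least $b$, then (15) gives $\Sigma+\Delta^2d\le7\eta d$. Since $p\mathbf\Pi=q\cdot n\mathbf\Pi$,
$$
q^2d\operatorname{def}_{\mathcal E}(n\mathbf\Pi)\le2(\Sigma+\Delta^2d)\le q^2\delta d.\qquad\blacksquare
$$

## III. Main results of the paper

We first apply Proposition 7 to the simplest nontrivial alphabet, and then to the alphabets of Proposition 6.

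### A. Warm up: Beating random rotations

**Theorem 1.** Let $\mathbf H$ be rational and satisfy (3), with $n\ge2$. There is a finite symmetric constellation $\mathcal S$ such that
$$
C^{\rm Haar}(\mathcal S)<C_1(\mathcal S).
$$

*Proof.* Use Proposition 7 with $\mathcal E=\{0,\pm1\}$ and $\delta=1/2$. The $n\times n$ all-ones matrix has defect zero, so $C_1(\mathcal S)\ge b'$.

For a precoder $\mathbf F\mathbf O$, we may take $\mathbf\Pi$ to be a uniformly distributed projection of rank $N$, whatever $\mathbf F$ is. The off-diagonal part of each of its columns has uniform direction and norm at most one. By concentration on the sphere, with probability tending to one all off-diagonal entries of $\mathbf G=n\mathbf\Pi$ have modulus below $1/2$. On this event,
$$
\operatorname{def}_{\mathcal E}(\mathbf G)=\|\mathbf G-\mathbf I\|_F^2/d=n-1>\delta,
$$
so the rate is below $b$. The rate never exceeds $n\log|\mathcal S|$, and hence $C^{\rm Haar}(\mathcal S)\le b<b'$. ∎

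### B. Uncomputability of the optimal rate

**Theorem 2.** Fix a rational $\mathbf H$ satisfying (3), with $n\ge3$. There is no algorithm that, given a finite symmetric constellation $\mathcal S\subset\mathbb Q$ and a rational $\zeta>0$, returns $C(\mathcal S)$ to within $\zeta$. There is also no computable block length $N(\mathcal S,\zeta)$ that always satisfies $C_{N(\mathcal S,\zeta)}(\mathcal S)\ge C(\mathcal S)-\zeta$.

*Proof.* Suppose that such an algorithm exists. Given a Turing machine, compute the alphabet of Proposition 6. For $\delta=1,\frac12,\frac13,\dots$ in turn, compute $\mathcal S,b,b'$ from Proposition 7 and estimate $C(\mathcal S)$ to within $(b'-b)/4$. Stop when the estimate certifies $C(\mathcal S)<b'$. The comparison is made to a finite precision that suffices whenever $C(\mathcal S)\le b$.

If the machine halts, then $C(\mathcal S)\ge b'$ at every stage, and the procedure never stops. If it does not halt, then eventually every frame matrix has defect greater than $\delta$. At that stage $C(\mathcal S)\le b$, and the procedure stops. The non-halting machines would thus be recursively enumerable, which is false.

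For the second assertion, note that $C_N(\mathcal S)$ is computable from $N$ and $\mathcal S$. Indeed, entropies of finite Gaussian mixtures are computable, and Lemma 2 reduces the maximization in (1) to a finite net. A computable $N(\mathcal S,\zeta)$ would therefore contradict the first assertion. ∎

## IV. Conclusion

Concavity settles the choice of the singular values of a precoder. The choice of its right singular vectors, over unbounded blocks, can encode the halting problem. This happens on every fixed rational channel satisfying (3) with at least three inputs, even when the symbols are real, independent, identically distributed, equiprobable and symmetric. On such a channel, no effectively evaluable single-letter formula gives the optimal rate for all constellations.

The gaps in our construction are extremely small, and the constellations are far from those used in practice. We have not decided whether random rotations are optimal for binary or equally spaced constellations. Nor does Theorem 2 cover two inputs or a prescribed SNR.

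## Appendix A. Expansion of $I(\boldsymbol X;\boldsymbol Y|\boldsymbol\xi)$

Put $t=\epsilon^2$. Condition on the indices $\kappa_j$, write $f_j=f_{\kappa_j}$, and let $\boldsymbol f=(f_j(X_j))_j$. We average over the indices at the end.

The $\sigma_j$ are independent, and $\boldsymbol\sigma-\boldsymbol X-\boldsymbol Y$ is a Markov chain. Therefore

$$
I(\boldsymbol X;\boldsymbol Y|\boldsymbol\sigma)=I(\boldsymbol X;\boldsymbol Y)-\sum_jI(\sigma_j;\boldsymbol Y)-\Big[\sum_jH(\sigma_j|\boldsymbol Y)-H(\boldsymbol\sigma|\boldsymbol Y)\Big]. \tag{17}
$$

Define $\boldsymbol U,\boldsymbol M,\boldsymbol Z$ by
$$
\boldsymbol U=(\mathbf I+\mathbf T)^{-1/2}\boldsymbol Y,\qquad\boldsymbol M=\mathbf P^{1/2}\boldsymbol U,\qquad\boldsymbol X=\boldsymbol M+(\mathbf I-\mathbf P)^{1/2}\boldsymbol Z.
$$
For a standard Gaussian input, $(\boldsymbol U,\boldsymbol Z)$ is standard Gaussian. For the input (4), its law is the measure $\gamma_t$ of Lemma 1, with
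$$
R=t^{-1}\sum_j\log(1+tg(X_j)).
$$
This function is tame with a constant independent of $d$, $\mathbf T$ and small $t$.

If $R_0=\sum_jg(X_j)$, then $|\nabla(R-R_0)|=O(t\sqrt d)$. By the Gaussian Poincaré inequality, replacing $R$ by $R_0$ in the variances and covariances below costs $O(td)$.

**The first term.** The input has identity covariance, so
$$
I(\boldsymbol X;\boldsymbol Y)=\tfrac12\log\det(\mathbf I+\mathbf T)-D(P_{\boldsymbol U}\|\gamma).
$$
Apply Lemma 1(3) to $(\boldsymbol U,\boldsymbol Z)$, and also to $\boldsymbol Z$ given $\boldsymbol U$. The chain rule gives
$$
D(P_{\boldsymbol U}\|\gamma)=\tfrac{t^2}2\big[\operatorname{Var}_0R-\mathsf E_t\operatorname{Var}_0(R|\boldsymbol U)\big]+O(t^3d).
$$
The derivative of $\operatorname{Var}_0(R|\boldsymbol U)$ in a unit direction is $2\operatorname{Cov}_0(R,\partial R|\boldsymbol U)$, which is $O(\sqrt d)$ by the Poincaré inequality. Lemma 1(1) thus lets us replace $\mathsf E_t$ by $\mathsf E_0$.

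Under $\gamma$, two conditionally independent copies of $\boldsymbol X$ have cross-covariance $\mathbf P$. Hence

$$
D(P_{\boldsymbol U}\|\gamma)=\tfrac{t^2}2\operatorname{Var}_0\mathsf E_0\{R_0|\boldsymbol U\}+O(t^3d)=\tfrac{t^2}2\sum_{i,j}\langle g,g\rangle_{P_{ij}}+O(t^3d). \tag{18}
$$

**The second term.** Let $\hat{\boldsymbol f}=\mathsf E_t\{\boldsymbol f|\boldsymbol U\}$, $\hat{\boldsymbol f}^0=\mathsf E_0\{\boldsymbol f|\boldsymbol U\}$ and $\boldsymbol e=\boldsymbol f-\hat{\boldsymbol f}^0$. Applied conditionally, Lemma 1(1) gives $|\hat{\boldsymbol f}-\hat{\boldsymbol f}^0|=O(t\sqrt d)$.

The coordinate $\hat f_j^0$ is a Gaussian smoothing of $f_j$ evaluated at $M_j$. So $|\boldsymbol e|^2$ and $\sum_j(\hat f^0_j)^4$ are tame. Orthogonality and Lemma 1(2) give
$$
\begin{aligned}
\mathsf E_t|\hat{\boldsymbol f}|^2&=\mathsf E_t|\boldsymbol f|^2-\mathsf E_t|\boldsymbol e|^2+\mathsf E_t|\hat{\boldsymbol f}-\hat{\boldsymbol f}^0|^2\\
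&=\mathsf E_0|\hat{\boldsymbol f}^0|^2+t\sum_j\int f_j^2g\,d\gamma-t\sum_{i,j}\mathsf E_0\{e_i^2g(X_j)\}+O(t^2d).
\end{aligned}
$$
Similarly, $\sum_j\mathsf E_t\hat f_j^4=\sum_j\mathsf E_0(\hat f_j^0)^4+O(td)$.

A sign with mean $m$ has entropy $\log2-m^2/2-m^4/12+O(m^6)$. The sign $\sigma_j$ has conditional mean $\epsilon\hat f_j$ and unconditional mean $\epsilon\int f_j(1+tg)\,d\gamma$. It follows that

$$
\sum_jI(\sigma_j;\boldsymbol Y)=\sum_j\Big[\frac t2\sum_{l\ge1}f_{j,l}^2P_{jj}^l+t^2\beta_j\Big]-\frac{t^2}2\sum_{i\ne j}\mathsf E_0\{e_i^2g(X_j)\}+O(t^3d), \tag{19}
$$

where
$$
\beta_j=\tfrac12\mathsf E_0\{(f_j(X_j)^2-e_j^2)g(X_j)\}+\tfrac1{12}\mathsf E_0(\hat f_j^0)^4-f_{j,0}\int f_jg\,d\gamma-\tfrac1{12}f_{j,0}^4.
$$
This quantity depends only on $\kappa_j$ and $P_{jj}$. It is smooth in $P_{jj}$ by Price's theorem.

**The third term.** Let $\mathbf\Phi=\operatorname{Cov}_0(\boldsymbol f|\boldsymbol U)$. For a set $J$ of coordinates, let $\mathbf\Phi^J$ be the true conditional covariance of $\boldsymbol f$ given $(\boldsymbol U,\boldsymbol\sigma_J)$. We claim that, pointwise,

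$$
\|\mathbf\Phi\|_{\rm op}+\|\mathbf\Phi^J\|_{\rm op}=O(1),\qquad\|\mathbf\Phi^J-\mathbf\Phi\|_F=O(\epsilon\sqrt d). \tag{20}
$$

The conditional law of $\boldsymbol Z$ is proportional to $e^{R'}\gamma$, with $|\nabla R'|=O(\epsilon\sqrt d)$ and $\|\nabla^2R'\|_{\rm op}=O(\epsilon)$. For small $\epsilon$ and $0\le u\le1$, the measures proportional to $e^{uR'}\gamma$ satisfy the Poincaré inequality with constant $2$ [22]. This gives the operator norm bounds, for all these measures.

Let $\bar{\boldsymbol f}$ be $\boldsymbol f$ centered under such a measure, and let $\mathbf B$ be symmetric. The Poincaré inequality also gives
$$
\operatorname{Var}(\bar{\boldsymbol f}^T\mathbf B\bar{\boldsymbol f})=O(\mathsf E|\mathbf B\bar{\boldsymbol f}|^2)=O(\|\mathbf B\|_F^2).
$$
The $u$-derivative of $\operatorname{tr}(\mathbf B\operatorname{Cov}\boldsymbol f)$ is $\operatorname{Cov}(\bar{\boldsymbol f}^T\mathbf B\bar{\boldsymbol f},R')$, which is therefore $O(\epsilon\sqrt d\,\|\mathbf B\|_F)$. This proves (20).

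Order the coordinates uniformly at random, and let $J(i)$ be the set of predecessors of $i$. For each order $\prec$, the bracket in (17) equals
$$
\sum_{i\prec j}I(\sigma_i;\sigma_j|\boldsymbol U,\boldsymbol\sigma_{J(i)}).
$$
The two signs have conditional means $O(\epsilon)$ and conditional covariance $t\Phi_{ij}^{J(i)}$. The sum is thus
$$
\tfrac{t^2}2(1+O(\epsilon))\sum_{i\prec j}\mathsf E(\Phi_{ij}^{J(i)})^2.
$$

Given its predecessors, the $k$th index $i$ is uniform among $d-k+1$ indices. By (20), row $i$ of $\mathbf\Phi^{J(i)}-\mathbf\Phi$ has expected norm $O(\epsilon\sqrt{d/(d-k+1)})$. All rows of both matrices have bounded norm. Replacing $\mathbf\Phi^{J(i)}$ by $\mathbf\Phi$ therefore changes the sum of squares by $O(\epsilon d)$ on average.

It remains to replace the law of $\boldsymbol U$ by $\gamma$. The derivative of $\mathbf\Phi$ in a unit direction of $\boldsymbol U$ is $\operatorname{Cov}_0(\boldsymbol f,\partial\boldsymbol f|\boldsymbol U)$ plus its transpose. Its Frobenius norm is at most $2\|\mathbf\Phi\|_{\rm op}^{1/2}\sup|\partial\boldsymbol f|=O(1)$. So $\sum_{i\ne j}\Phi_{ij}^2$ is $O(\sqrt d)$-Lipschitz, and Lemma 1(1) applies. The bracket in (17) is consequently

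$$
\frac{t^2}4\sum_{i\ne j}\mathsf E_0[\mathbf\Phi\circ\mathbf\Phi]_{ij}+O(\epsilon^5d). \tag{21}
$$

This is the off-diagonal part of the Hessian term of [1], applied to the signal $\boldsymbol f$.

Insert (18), (19) and (21) in (17), and average over the indices. This gives (7), with $\beta(x)=\frac12\langle g,g\rangle_x+\mathsf E_\kappa\beta_j|_{P_{jj}=x}$. ∎

## Appendix B. Tight frames with prescribed inner products

Take $(\mathcal K,\mathcal A)$ from Lemma 3, with actions written on the right. Let $k=\lceil\log_2n\rceil\ge2$.

A *name* is either a pair $(g,i)\in\mathcal K\times\mathbb Z_3$ or the symbol $*$. There are three *layers*, indexed by $\mathbb Z_3$. The name $(g,i)$ *acts on* layers $i$ and $i+1$, and $*$ acts on all three. A *triangle* is a triple of names
$$
\big((f,i),(g,i+1),(h,i+2)\big)\qquad\text{with } fgh=e.
$$

Introduce a variable $t_{l,a}$ for each $1\le l\le k$ and each name $a$, and let $m$ be the number of variables. The symbol $\partial_{l,a}$ denotes the corresponding partial derivative. All derivatives are evaluated at $t=0$.

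### The alphabet

Consider the functions $w(t)$ that are sums of at most $3^{2m}$ signed monomials, of degree at most $2m$, in the sines and cosines of the variables. Let $\mathcal W$ be the set of those with the following properties.

- **(W1)** $w(0)\in\{0,\pm1\}$. If $w(0)\ne0$, there are a nonzero $x\in\{0,1\}^k$ and a layer $j$ such that
 $$-w(0)\,\partial_{l,a}^2w=x_l\,\mathbf 1\{a\text{ acts on }j\}\qquad\text{for all }l,a.$$
 If moreover $x_1=1$ and $j=0$, then $\{g:\partial_{1,(g,0)}\partial_{1,(e,0)}w\ne0\}\in\mathcal A$.
- **(W2)** If $\partial_{1,a}\partial_{2,a}w\ne0$, then $w(0)\ne0$.
- **(W3)** If $(a,b,c)$ is a triangle and $\partial_{1,a}\partial_{2,b}w\ne0$, then $\partial_{1,c}w\ne0$ or $\partial_{2,c}w\ne0$.

The set $\mathcal W$ is finite, computable and closed under negation, and it contains $0$.

Choose a rational $w_0\in(0,1)$ such that, on some nonempty open set, $|w|>w_0$ for every nonzero $w\in\mathcal W$. Let $D=1+\lceil4n^2/w_0^2\rceil$. In this open set, choose a point $t^*$ with rational sines and cosines at which none of the following functions vanishes, unless it vanishes identically:

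- a difference of two members of $\mathcal W$;
- a sum of at most $D$ products of two members of $\mathcal W\cup\{1\}$, minus $n$ times one such member.

There are finitely many such functions, and the nonzero ones have nowhere dense zero sets. So $t^*$ can be found by search. Define
$$
\mathcal E=\{w(t^*):w\in\mathcal W\}\cap[-1,1].
$$

### The halting case

Let all points of a finite action on $\Omega$ pass. By taking two copies, we may assume that $|\Omega|$ is even. On $\Omega\times\mathbb Z_3$, let $\mathbf A_{(g,i)}$ be the antisymmetric matrix with entries $+1$ at the positions $((o,i),(og,i+1))$ and $-1$ at the transposed positions. Let $\mathbf A_*$ be the antisymmetric matrix of any oriented perfect matching.

Each of these matrices satisfies
$$
e^{t\mathbf A}=\mathbf I+\mathbf A^2-\mathbf A^2\cos t+\mathbf A\sin t.
$$
Choose $n$ distinct points $x\in\{0,1\}^k$. With a fixed order of the factors, define
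$$
\mathbf V_x(t)=\prod_{l,a}\exp(x_lt_{l,a}\mathbf A_a).
$$
The $\mathbf V_x$ are orthogonal, so the block matrix $\mathbf G(t)=(\mathbf V_x\mathbf V_{x'}^T)_{x,x'}$ is a frame matrix with unit diagonal. Products of signed partial permutation matrices are again such matrices, so its entries have the required polynomial form. We check the three properties for its off-diagonal entries.

- The entries with $w(0)\ne0$ lie on the diagonals of the blocks with $x\ne x'$. The matrix $-\mathbf A_a^2$ projects onto the layers on which $a$ acts. The diagonal entry of $\mathbf A_{(g,0)}\mathbf A_{(e,0)}$ at $(o,0)$ is nonzero exactly when $og=o$. These facts give (W1), with the vector $x+x'$ modulo $2$.
- In every block, the derivative in (W2) is a multiple of the diagonal matrix $\mathbf A_a^2$.
- The derivative in (W3) is a combination of $\mathbf A_a\mathbf A_b$ and $\mathbf A_b\mathbf A_a$, whose supports lie in that of $\mathbf A_c$. It vanishes unless $x_l\ne x_l'$ for some $l\in\{1,2\}$. For that $l$, the derivative $\partial_{l,c}$ of the block is $\pm\mathbf A_c$.

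Hence $\mathbf G(t^*)$ has defect zero.

### The non-halting case

Let a frame matrix $\mathbf G'$ of order $d$ have defect $\delta$. We construct a finite action in which all but a fraction $O(\delta)$ of the points pass. The constants depend only on $n$ and the machine. By Lemma 3, this proves the proposition.

*Step 1: lifting to functions.* Round the diagonal of $\mathbf G'$ to $1$, and round its other entries symmetrically to nearest points of $\mathcal E$. Call the result $\mathbf G^*$. The rows of $\mathbf G'$ have norm at most $n$, so each row of $\mathbf G^*$ has at most $D$ nonzero entries. Thus $\|\mathbf G^*\|_{\rm op}\le D$, and
$$
\|(\mathbf G^*)^2-n\mathbf G^*\|_F^2=O(\delta d).
$$
The entries of this matrix have a fixed common denominator, so only $O(\delta d)$ of them are nonzero.

Replace each off-diagonal entry $w(t^*)$ of $\mathbf G^*$ by the unique corresponding $w\in\mathcal W$. This gives a symmetric matrix $\mathbf G(t)$ with unit diagonal. By the choice of $t^*$, the identity

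$$
\mathbf G(t)^2=n\mathbf G(t) \tag{22}
$$

holds for all $t$ outside $O(\delta d)$ rows.

The graph of nonzero entries has degree at most $D$, so only $O(\delta d)$ indices lie within any fixed distance of these rows. Each argument below involves a bounded neighborhood, and is asserted outside such an exceptional set.

*Step 2: clusters.* At $t=0$, (22) says that each row has exactly $n$ entries equal to $\pm1$. If $G_{uv}(0)\ne0$, then rows $u$ and $v$ have inner product $\pm n$, so they agree up to sign. After conjugation by a diagonal sign matrix, $\mathbf G(0)$ therefore consists of all-ones blocks of size $n$. We call their index sets *clusters*.

Let $u,v$ lie in one cluster, and let $\mathbf z=\mathbf e_u-\mathbf e_v$ be the difference of the corresponding coordinate vectors, so that $\mathbf G(0)\mathbf z=\mathbf 0$. Differentiating (22) in a variable $s$ gives
$$
\mathbf G(0)(\partial_s\mathbf G)\mathbf z=n(\partial_s\mathbf G)\mathbf z.
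$$
So the integer vector $(\partial_s\mathbf G)\mathbf z$ is constant on clusters. Let $\mathbf y_s(u,v)$ be the vector of its values, indexed by clusters. Summing the differentiated identity over a pair of clusters also shows that every cluster block of $\partial_s\mathbf G$ has sum zero.

For a second pair $u',v'$ in a common cluster, with difference vector $\mathbf z'$, two differentiations of (22) give

$$
\mathbf z^T(\partial_s\partial_{s'}\mathbf G)\mathbf z'=\mathbf y_s(u,v)\cdot\mathbf y_{s'}(u',v')+\mathbf y_{s'}(u,v)\cdot\mathbf y_s(u',v'). \tag{23}
$$

Taking $\mathbf z'=\mathbf z$, we get

$$
-\partial_s\partial_{s'}G_{uv}=\mathbf y_s(u,v)\cdot\mathbf y_{s'}(u,v). \tag{24}
$$

*Step 3: layers.* By (W1) and (24), each pair $u\ne v$ in a cluster carries a nonzero vector $x(u,v)$ and a layer $j(u,v)$ such that
$$
|\mathbf y_{l,a}(u,v)|^2=x_l(u,v)\,\mathbf 1\{a\text{ acts on }j(u,v)\}.
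$$
The vectors $\mathbf y_s$ sum to zero around any three indices of a cluster, and squared norms of integer vectors are additive modulo $2$.

Taking $a=*$, we find distinct points $x_u\in\mathbb F_2^k$ with $x(u,v)=x_u+x_v$. Among three indices, the vectors of any two pairs are then linearly independent over $\mathbb F_2$, and the third vector is their sum. The relations for the other names now force the three layers to coincide. So each cluster has a well-defined layer.

Since $n>2^{k-1}$, for each $l$ two of the points $x_u$ differ in coordinate $l$ only.

*Step 4: matchings.* Suppose that $a$ acts on the layer of a cluster $B$. Then $\mathbf y_{l,a}(u,v)$ vanishes when $x_u$ and $x_v$ agree in coordinate $l$. By additivity, in all other cases it equals, up to sign, the coordinate vector of one fixed cluster. Call that cluster $M_{l,a}B$. If $a$ does not act on the layer, all these vectors vanish, and we leave $M_{l,a}B$ undefined.

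Consider the $(B,B')$ block of $\partial_{l,a}\mathbf G$. Its rows are equal unless $M_{l,a}B=B'$, and its columns are equal unless $M_{l,a}B'=B$. If neither relation holds, the block is constant and hence zero. If exactly one holds, its entries take exactly two consecutive integer values, so they cannot sum to zero.

Therefore $M_{l,a}$ is an involution of the clusters on whose layer $a$ acts. The block is nonzero only if $M_{l,a}B=B'$.

*Step 5: relations.* Suppose that $M_{1,a}B=M_{2,b}B'$. Choose $u,v\in B$ whose points differ only in coordinate $1$, and $u',v'\in B'$ whose points differ only in coordinate $2$. For $s=(1,a)$ and $s'=(2,b)$, the right side of (23) is $\pm1$. So some entry $w$ of the $(B,B')$ block has $\partial_{1,a}\partial_{2,b}w\ne0$.

For $b=a$, property (W2) gives $B=B'$. Hence $M_{1,a}=M_{2,a}$, and we write $M_a$ for both. For a triangle $(a,b,c)$, property (W3) and Step 4 give

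$$
M_aB=M_bB'\quad\Longrightarrow\quad M_cB=B'. \tag{25}
$$

Let $a=(f,i)$, and let $B_0$ lie in layer $i+1$. Apply (25) to $B=M_aB_0$ and $B'=M_bB_0$. Both $a$ and $c$ act on the layer of $B$, so that layer is $i$. Likewise, $B'$ lies in layer $i+2$.

Every name other than $*$ occurs in both of these roles. So $M_{(g,i)}$ restricts to a bijection $\tau_{g,i}$ from layer $i$ to layer $i+1$. Composing from left to right,
$$
\tau_{f,i}\,\tau_{g,i+1}\,\tau_{h,i+2}=\mathrm{id}\qquad\text{whenever }fgh=e.
$$

Identify the layers through the maps $\tau_{e,i}$, which is consistent by the relation for $(e,e,e)$. The relations for $(g,g^{-1},e)$ and $(g,e,g^{-1})$ show that $\tau_{g,i}$ does not depend on $i$. Writing it as $\tau_g$, we have $\tau_f\tau_g=\tau_{fg}$ whenever $f,g,fg\in\mathcal K$.

All these statements have $O(\delta d)$ exceptions, and layer $0$ contains $d/(3n)+O(\delta d)$ clusters. Complete the maps of the free generators to permutations of layer $0$. By induction on word length, each $g\in\mathcal K$ acts as $\tau_g$ outside $O(\delta d)$ clusters.

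Finally, take a cluster $B$ in layer $0$ and indices $u,v\in B$ with $x_1(u,v)=1$. By (24),
$$
\partial_{1,(g,0)}\partial_{1,(e,0)}G_{uv}\ne0\iff M_{(g,0)}B=M_{(e,0)}B\iff\tau_g\text{ fixes }B.
$$
By (W1), the set of such $g$ belongs to $\mathcal A$. Thus all but a fraction $O(\delta)$ of the points pass. ∎
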